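# What the plateau cannot tell: a sharp lower bound for dyadic given-data estimates of the 1-norm sensitivity measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given-data estimates of probabilistic sensitivity measures depend on the cardinality of a partition, which is commonly chosen by plotting the estimate against the cardinality and looking for a plateau. The best accuracy obtainable from this plot is determined for the 1-norm and Kuiper measures. The setting is a binary target, $s$ uniformly distributed features, $\beta$-Hölder class probabilities, $N$ observations, and the dyadic partitions with at most $N$ cells. The minimax absolute error over all functions of the exact plotted values is shown to have order $N^{-b/(2b+s)}$, where $b=\min\{\beta,2\}$. A penalized selection rule attains this order without knowledge of $\beta$, and no extrapolation of the plot improves on it. Estimators that use the whole sample do strictly better, by a power of $N$ when $\beta>2$.

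*Keywords:* Sensitivity measures; Given-data estimation; Plateau effect; Minimax lower bounds

## 1. Introduction

Measures of statistical association allow an analyst to rank the features of a classification problem without fitting a model. Borgonovo et al. (2023) introduce a family of such measures for non-ordered targets, estimate them by partitioning the feature space, and prove consistency along refining partitions. Their applications rely mainly on the measure based on the 1-norm.

The estimator has one tuning parameter, the number $K$ of cells. Coarse partitions bias it downward and fine partitions bias it upward. Following Strong and Oakley (2013), Borgonovo et al. (2023, Fig. 1b) plot the estimate from $K=1$ to $K=N$ and take guidance from the flat part of the plot. The same advice accompanies recent software (Chiani et al., 2025).

One may hope to get more from the plot than a choice of $K$. Its left part carries information on one bias and its right part on the other, so extrapolation might remove both. For the 2-norm measure and sufficiently smooth class probabilities, extrapolation does yield the rate $N^{-1/2}$ in any dimension.

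We show that no such improvement exists for the 1-norm and Kuiper measures along dyadic partitions. For each large $N$, we construct two smooth binary classification problems whose sensitivity measures differ by the order of the worst-case error of the best fixed partition. Their plots cannot be reliably distinguished, even when all values are known exactly. The resulting lower bound is sharp up to a constant, and it is of larger order than the unrestricted minimax risk. The loss is therefore caused by reducing the sample to the plot.

Section 2 fixes the setting and reviews earlier work. Section 3 states the results, and Section 4 discusses their scope. All proofs are in Section 5.

## 2. Sensitivity measures and the plateau curve

Let $X\in[0,1]^s$ be a feature or a group of features, and let $L$ be a target with $n_L$ labels. The measure of Borgonovo et al. (2023) is
$$\xi=\mathbb E\,\zeta(\mathbf p_L,\mathbf p_{L|X}).$$
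The separation $\zeta(\mathbf p,\mathbf q)$ is $\sum_l|p_l-q_l|$ (1-norm), $\sum_l(p_l-q_l)^2$ (2-norm), or $\operatorname{range}(\mathbf p-\mathbf q)$ (Kuiper).

The partition of *level* $j$ consists of the $K_j=2^{js}$ dyadic cubes of side $2^{-j}$. Given $N$ independent observations, let $M_I$ be the number falling in cell $I$. The given-data estimator and its population counterpart are
$$\widehat\xi_j=\sum_I\frac{M_I}{N}\,\zeta(\widehat{\mathbf p}_L,\widehat{\mathbf p}_{L|X\in I}),\qquad
\xi_j=\sum_I\mathbb P(X\in I)\,\zeta(\mathbf p_L,\mathbf p_{L|X\in I}),$$
where hats denote empirical frequencies and empty cells contribute zero.

**Definition 1** *(Plateau rule).* Let $J$ be the largest level with $K_J\le N$. The *plateau curve* is the vector $(\widehat\xi_0,\dots,\widehat\xi_J)$. A *plateau rule* is any measurable function of this vector and of $\widehat{\mathbf p}_L$.

A rule may depend on $N$ and on the model class, and it need not be continuous. The definition covers selection of the flattest window, averaging, and linear or nonlinear extrapolation.

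A function has $\beta$-Hölder norm at most $H$ if its derivatives of orders up to $k=\lceil\beta\rceil-1$ are bounded by $H$, and those of order $k$ are $(\beta-k)$-Hölder with constant $H$.

**Definition 2.** For $\beta,H>0$, the class $\mathcal P(\beta,H)$ consists of the laws under which $X$ is uniform on $[0,1]^s$, $L\in\{-1,1\}$, and $g(x)=\mathbb E[L\mid X=x]$ satisfies $|g|\le1/2$ and has $\beta$-Hölder norm at most $H$.

For binary targets the 1-norm and Kuiper separations coincide, and $\xi=\int|g-\int g|$. Unless stated otherwise, $\xi$ denotes this measure. We write
$$b=\min\{\beta,2\},\qquad r_N=N^{-b/(2b+s)}.$$

Consistency and bias of given-data estimators are studied in Plischke et al. (2013) and Borgonovo et al. (2016). Portone et al. (2025) examine the choice of partition for variance-based indices. Combining estimates over several resolutions to cancel bias is the idea behind ensemble estimators (Sricharan et al., 2013), which Noshad et al. (2019) apply to the closely related Bayes error.

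The closest lower bounds concern unrestricted estimation of $L_1$ norms. They rest on moment matching (Lepski et al., 1999; Cai and Low, 2011). In the univariate white noise model the minimax rate is $(N\log N)^{-\beta/(2\beta+1)}$ (Han et al., 2020), and Jiao et al. (2018) settle the discrete problem. Such bounds apply to all estimators, so they cannot reach the order $r_N$ (see Corollary 6).

A negative result of similar spirit is that of Bakushinskii (1984), on regularization rules that ignore the noise level. Plateau rules, in contrast, know $N$. We are not aware of an earlier sharp lower bound for them.

## 3. The accuracy of plateau rules

A plateau can sit at the wrong height even when $g$ is very smooth.

**Example 3.** Let $s=1$ and $h=2^{-j_0}$. Suppose that $\int g=0$, that $g$ is negative to the left of $1/2+h$ and positive to the right, and that it has constant slope $\kappa$ on $[1/2,1/2+2h]$. Then $\xi_j=\xi-\kappa h^2$ for $1\le j<j_0$, and $\xi_j=\xi$ for $j\ge j_0$.

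This example alone gives no lower bound. If $h\asymp N^{-1/5}$, the jump at $j_0$ is much larger than the sampling fluctuations, and a rule could detect it. The main result shows that the upward bias generated elsewhere in the feature space can cancel the jump while leaving no trace at the other levels.

**Theorem 4.** *Fix $s\ge1$ and $\beta,H>0$. There is $c>0$ such that, for every sufficiently large $N$, there are $P_0,P_1\in\mathcal P(\beta,H)$ with*
$$\xi(P_1)-\xi(P_0)\ge 2c\,r_N,$$
*under which the laws of $(\widehat{\mathbf p}_L,\widehat\xi_0,\dots,\widehat\xi_J)$ are at total variation distance at most $1/2$. Consequently, every plateau rule $\Phi$ satisfies*
$$\max_{\iota=0,1}P_\iota\big(|\Phi-\xi(P_\iota)|\ge c\,r_N\big)\ge\tfrac14 .$$

Both distributions have balanced classes, and their class probabilities depend on the first feature only.

The proof has two main ingredients. The first is an interpolation lemma that prescribes the effect of sampling noise at all levels simultaneously. The second is a family of rearrangements of the sample, each of which preserves its law and changes only one level of the curve. These rearrangements turn closeness of means into closeness in total variation.

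The bound is attained by a rule of the familiar penalized form (Barron et al., 1999).

**Proposition 5.** *Consider the 1-norm or the Kuiper measure with any fixed number of labels. Suppose that $X$ has a bounded density and that each conditional class probability has $\beta$-Hölder norm at most $H$. Let $\widehat\jmath$ maximize $\widehat\xi_j-12\sqrt{n_LK_j/N}$ over $0\le j\le J$. Then*
$$\mathbb E|\widehat\xi_{\widehat\jmath}-\xi|\le C r_N,$$
*where $C$ depends only on $s,\beta,H,n_L$ and the density bound.*

**Corollary 6.** *Over $\mathcal P(\beta,H)$, the minimax absolute error of plateau rules has exact order $r_N$. The minimax absolute error of unrestricted estimators is*
$$O\Big(\min\big\{(N\log N)^{-b/(2b+s)},\;N^{-\beta/(2\beta+s)}\big\}\Big)=o(r_N).$$

For a single feature, no finite degree of smoothness takes a plateau rule beyond $N^{-2/5}$. For a group of six features the limit is $N^{-1/5}$. In both cases the unrestricted exponent tends to $1/2$ as $\beta$ grows.

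The 2-norm behaves differently, because classical Richardson extrapolation applies to it.

**Proposition 7.** *For the 2-norm measure and $\beta>s$, a linear combination of $s$ consecutive values of the plateau curve has absolute error $O(N^{-1/2})$ in expectation, uniformly over $\mathcal P(\beta,H)$.*

## 4. Final remarks

For the 1-norm and Kuiper measures, the dyadic plateau curve suffices to tune the partition at the best worst-case order that a fixed partition offers, and it supports nothing better. Theorem 4 also applies to the prediction explanations of the Xi-method of Borgonovo et al. (2023). Indeed, if $X_0$ is a further independent uniform feature, the deterministic classifier $\operatorname{sgn}(1+g(X)-2X_0)$ has conditional mean $g(X)$.

The lower bound is a worst-case statement, and the two distributions depend on $N$. It is proved for binary targets and for one curve computed on fixed dyadic partitions. It does not cover non-nested or empirical-quantile partitions, nor rules that also see bootstrap or subsample curves. Whether such additional curves improve the rate remains open.

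## 5. Proofs

Put $n_j=N/K_j\ge1$, $\sigma_j=n_j^{-1/2}$ and $\gamma=2^{s/2}$, so that $\sigma_{j+1}=\gamma\sigma_j$. We write $\bar g_j$ for the function obtained by averaging $g$ over the cells of level $j$, and $\mu(f)$ for $\int f\,d\mu$.

In Sections 5.1–5.6, $C$ and $c$ are positive constants depending only on $s,\beta,H$. They do not depend on a small parameter $v>0$, which is fixed at the end. The sample size is taken large in terms of all these quantities.

Let $U_I^\pm$ count the labels $\pm1$ in cell $I$, let $Z_I=U_I^+-U_I^-$, and let $\tau$ be the sample mean of the labels. Since $\sum_I(Z_I-\tau M_I)=0$,
$$\widehat\xi_j=\frac1N\sum_I|Z_I-\tau M_I|=\frac2N\sum_I(Z_I-\tau M_I)_+ .$$
Thus $\widehat\xi_j$ is a function of $\tau$ and of
$$V_j=\sum_I(1,U_I^+,U_I^-)\,\mathbb 1\{Z_I>\tau M_I\}\in\mathbb Z^3 .$$
We prove Theorem 4 for the richer statistic $(\tau,V_0,\dots,V_J)$. For $x\in\mathbb R^3$, let $|x|_j$ be the Euclidean norm of
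$$\big(\sqrt{n_j}\,x_0,\;x_1-x_2,\;x_1+x_2-n_jx_0\big).\tag{1}$$

### 5.1. A single Poisson cell

Let $n\ge1$ and $|t|\le1/2$. Let $U^\pm$ be independent Poisson variables with means $n(1\pm t)/2$. Set $Z=U^+-U^-$, $M=U^++U^-$ and $Y=(\sqrt n,Z,M-n)$. Define the even functions
$$F_1(t)=\mathbb E|Z|/n,\qquad F_2(t)=\mathbb P(Z=0),\qquad F_3(t)=\mathbb E[(M-n)\mathbb 1\{Z=0\}].$$
When $n=n_j$ we write $F_{ij}$. The last two functions are needed because the exact curve carries information on tied cells.

**Lemma 8.** *Let $|\tau|\le1/(2\sqrt n)$ be fixed.*

*(a) If $t\ge0$, then $\mathbb P(Z\le|\tau|M)\le Ce^{-cnt^2}$.*

*(b) For $i=1,2,3$ and $q\ge1$,*
$$|F_i^{(q)}(t)|\le C_qn^{(q-1)/2},\qquad \big|F_i(t)-\mathbb 1\{i=1\}|t|\big|\le Cn^{-1/2}e^{-cnt^2}.$$
*As $n\to\infty$, $\sqrt nF_i(u/\sqrt n)\to f_i(u)$, where, with $\varphi$ the standard normal density,*
$$f_1(u)=\int|u+x|\varphi(x)\,dx,\qquad f_2(u)=\varphi(u),\qquad f_3(u)=-\tfrac12(1+u^2)\varphi(u).$$

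*(c) Let $\mathcal E$ be a fixed set of values of $(Z,M)$ contained in $\{0<|Z|\le|\tau|M\}$, and let $e(t)=\mathbb E[Y\mathbb 1_{\mathcal E}]$. Then $|e(t)|\le C|\tau|ne^{-cnt^2}$ and $|e'(t)|\le C|\tau|n^{3/2}$.*

**Proof.** (a) For $0\le\lambda\le1$,
$$\log\mathbb Ee^{-\lambda(Z-|\tau|M)}\le-\lambda n(t-|\tau|)+Cn\lambda^2.$$
Take $\lambda$ to be a small multiple of $t$, and use $nt|\tau|\le(nt^2+1)/4$.

(b) Let $\psi=1-\sqrt{1-t^2}\cos\theta$, so that $\psi\ge c(t^2+\theta^2)$ for $|\theta|\le\pi$. The Bessel formula for $\mathbb P(Z=0)$ and the identity $F_3=n\,\partial_nF_2$ give
$$F_2=\frac1{2\pi}\int_{-\pi}^{\pi}e^{-n\psi}d\theta,\qquad F_3=-\frac1{2\pi}\int_{-\pi}^{\pi}n\psi\, e^{-n\psi}d\theta .$$
The size bounds and the limits for $i=2,3$ follow. A complex perturbation of $t$ of modulus at most $1/(4\sqrt n)$ changes $n\psi$ by at most $C(1+\sqrt n|t|)$. Both integrals therefore remain $O(n^{-1/2})$, and Cauchy's estimate bounds their derivatives.

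For $i=1$ we have $F_1'=\mathbb E\operatorname{sgn}Z$. The bounds for $q\ge2$ follow by differentiating
$$F_1(t)=\frac1{2\pi n}\int_{-\pi}^{\pi}\frac{1-e^{-n(1-\cos\theta)}\cos(nt\sin\theta)}{1-\cos\theta}\,d\theta .$$
For $t\ge0$, we have $0\le F_1-t\le2\,\mathbb E[|Z-nt|\mathbb 1\{Z\le0\}]/n$, and we apply Cauchy–Schwarz and (a). The limit follows from the central limit theorem and uniform integrability.

(c) Given $M=m\ge1$, at most $2|\tau|m$ values $z$ are admissible. Each attainable one has conditional probability
$$\binom{m}{(m+z)/2}2^{-m}(1-t^2)^{m/2}\Big(\frac{1+t}{1-t}\Big)^{z/2}\le Cm^{-1/2}e^{-mt^2/4+4\tau^2m}.$$
The logarithmic derivative in $t$ is $(z-tm)/(1-t^2)$, of modulus at most $2(|t|+|\tau|)m$. On $\mathcal E$ we have $|Y|\le C(\sqrt n+|M-n|)$. Average over $M$, using Cauchy–Schwarz and $\mathbb Ee^{-Mt^2/2+8\tau^2M}\le Ce^{-cnt^2}$. For $e'$, use also $(|t|+|\tau|)ne^{-cnt^2}\le C\sqrt n$. ∎

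### 5.2. Prescribing the effect of noise at all levels

Let $j_0$ be the largest level with $\sigma_j\le c_02^{-jb}$, where $c_0$ is small in terms of $s,\beta,H$. Put $h=2^{-j_0}$ and $\sigma=\sigma_{j_0}$. Then $\sigma\asymp h^b\asymp r_N$.

Let $W=\lfloor\epsilon j_0\rfloor$ and $j_1=j_0-2W$, with $\epsilon>0$ so small that
$$\sigma\gamma^{(2\lceil\beta\rceil+1)W}\le N^{-c},\qquad 2^{-j_1}\gamma^{5W}\le N^{-c}.\tag{2}$$
Fix an integer $A\ge2$, independent of $N$, such that $\gamma^{-AW}\le1/N$.

**Lemma 9.** *Suppose that numbers $\Delta$ and $a_{ij}$, for $1\le i\le3$ and $j_1\le j\le J$, satisfy*
$$|\Delta|+\sum_{i,j}\gamma^{A|j-j_0|}\big|a_{ij}-\Delta\mathbb 1\{i=1,\ j<j_0\}\big|\le\Lambda\sigma .$$
*Then there is a signed measure $\mu$, consisting of $O(\log N)$ atoms in $[c\sigma\gamma^{-W},C\sigma\gamma^W]$, such that*
$$\mu(1)=0,\qquad\mu(t)=\Delta,\qquad|\mu|\Big(\frac t\sigma+\frac\sigma t\Big)\le C\Lambda,\qquad\max_{i,j}|\mu(F_{ij})-a_{ij}|\le \frac{C\Lambda}N .$$

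**Proof.** *1) The Gaussian limit.* Put $f_{ik}(u)=\gamma^kf_i(\gamma^{-k}u)$ for $k\in\mathbb Z$. Let $\mathcal M$ be the space of finitely supported signed measures on $(0,\infty)$ that annihilate
$$\mathcal Q=\operatorname{span}\{u,\,1,u^2,u^4,\dots,u^{2A}\}.$$
For $\nu\in\mathcal M$ we have $|\nu(f_{ik})|\le C_\nu\gamma^{-(2A+1)|k|}$. This follows from Taylor's formula when $k\ge0$, and from Gaussian tails when $k<0$. We claim that the arrays $(\nu(f_{ik}))_{i,k}$ are dense in the $\ell^1$ space with weights $\gamma^{A|k|}$.

By the Hahn–Banach theorem, it suffices to show that an array $\alpha_{ik}=O(\gamma^{A|k|})$ annihilating all of them is zero. From $f_{ik}$ subtract its Taylor polynomial of degree $2A$ at zero if $k\ge0$, and subtract $u\mathbb 1\{i=1\}$ if $k<0$. Call the result $\tilde f_{ik}$. The series $\sum\alpha_{ik}\tilde f_{ik}$ converges locally uniformly on $(0,\infty)$ with all its derivatives. It is annihilated by $\mathcal M$, so it belongs to $\mathcal Q$.

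With $z=u^2/2$, the function $f_i''$ is $e^{-z}$ times a polynomial in $z$ of exact degree $i-1$. Differentiate the series twice in $u$ and then $A$ times in $z$. This removes $\mathcal Q$ and gives
$$\sum_{i,k}\alpha_{ik}\gamma^{-(2A+1)k}\,Q_i(\gamma^{-2k}z)\,e^{-\gamma^{-2k}z}=0,$$
where $Q_i$ has exact degree $i-1$. The identity extends analytically to $\operatorname{Re}z>0$.

On the line $z=1+\mathrm iy$ it reads $z^2G_2(y)+zG_1(y)+G_0(y)=0$. Each $G_m$ is an absolutely convergent trigonometric series with the distinct frequencies $\gamma^{-2k}$. Hence $G_2(y)\to0$ as $|y|\to\infty$. The coefficients of $G_2$ are mean values over long intervals, so they vanish, and $\alpha_{3k}=0$ for all $k$. Repeating the argument gives $\alpha_{2k}=0$ and then $\alpha_{1k}=0$. This proves the claim.

We can therefore fix $\nu_1,\nu_2,\nu_3\in\mathcal M$ with
$$\sum_{i,k}\gamma^{A|k|}\big|\nu_{i'}(f_{ik})-\mathbb 1\{i=i',\ k=0\}\big|\le\tfrac14 .$$
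Fix also a finitely supported $\nu_0$ on $(0,\infty)$ that annihilates $1,u^2,\dots,u^{2A}$ and has $\nu_0(u)=1$.

*2) Finite samples.* For $|j'-j_0|\le W$, let $\nu^{j'}$ be the image of $\nu$ under $u\mapsto\sigma_{j'}u$. Define
$$T_{ij,i'j'}=\sigma_{j'}^{-1}\nu_{i'}^{j'}(F_{ij}).$$
By Lemma 8(b), these entries are $O(\gamma^{-(2A+1)|j-j'|})$. For fixed $k=j-j'$ they converge to $\nu_{i'}(f_{ik})$, uniformly in $j'$, since $n_{j_0+W}\to\infty$. By dominated convergence, for large $N$ every column satisfies
$$\sum_{i,j}\gamma^{A|j-j'|}\big|T_{ij,i'j'}-\mathbb 1\{(i,j)=(i',j')\}\big|\le\tfrac12 .$$
Thus $T$ is within $1/2$ of the inclusion map in the operator norm of $\ell^1$ with weights $\gamma^{A|j-j_0|}$.

Again by Lemma 8(b), the array $a'_{ij}=a_{ij}-(\Delta/\sigma)\nu_0^{j_0}(F_{ij})$ has weighted norm at most $C\Lambda\sigma$. A Neumann series gives $x$, of weighted norm at most $C\Lambda\sigma$, with $(Tx)_{ij}=a'_{ij}$ whenever $|j-j_0|\le W$. At the other levels both sides are $O(\Lambda\sigma\gamma^{-AW})$. The measure
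$$\mu=\frac\Delta\sigma\,\nu_0^{j_0}+\sum_{i',j'}\frac{x_{i'j'}}{\sigma_{j'}}\,\nu_{i'}^{j'}$$
has all the stated properties. The bound on $|\mu|$ uses $A\ge2$. ∎

### 5.3. The two distributions

The functions $g^0,g^1$ depend only on the first coordinate $x_1$. We first define them for $|y|\le1/16$, where $y=x_1-1/8$.

**The core, $|y|\le1/32$.** Here $g^\iota=u^\iota$, defined as follows.

*Case $\beta\le2$.* Fix a nonzero smooth bump $\omega$ with values in $[0,1]$ and support in $(0,1)$. Starting at $y=0$, take $\lfloor v/h\rfloor$ consecutive pairs of intervals of length $h$. In each pair, place a rescaled copy of $\sigma\omega$ on the first interval and of $(-1)^\iota\sigma\omega/2$ on the second. On the next interval let $u^\iota$ rise smoothly from $0$ to $\sigma$, and keep it constant afterwards. Extend it as an odd function.

*Case $\beta>2$.* Fix an even, piecewise polynomial function $\chi\in C^{\lceil\beta\rceil}$ with values in $[0,1]$, equal to one on $|y|\le2^{-7}$ and positive exactly on $|y|<2^{-6}$. With $\kappa=v\sigma/h^2\asymp v$, put
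$$u^0(y)=\kappa y\chi(y)+\sigma(1-\chi(y))\operatorname{sgn}y,\qquad u^1(y)=u^0(y-h).$$

In both cases $u^\iota=\pm\sigma$ near $y=\pm1/32$. Let $E_j$ be the union of the level-$j$ intervals of the core on which $u^0$ and $u^1$ are not identical. The following properties hold.

(C1) The function $u^1$ is obtained from $u^0$ by permuting the level-$j_0$ intervals of the core and changing the sign on some of them.

(C2) The numbers $\Delta^\pm=\pm\int_{0\le\pm y\le1/32}(u^0-u^1)$ are positive, and $\Delta=\Delta^++\Delta^-\asymp v\sigma$. Indeed, $\Delta^\pm=\lfloor v/h\rfloor h\sigma\int\omega$ in the first case and $\Delta^\pm=\kappa h^2/2\pm\sigma h$ in the second.

(C3) For $5\le j<j_0$ we have $\operatorname{sgn}(y)\,\bar u^\iota_j\ge c\sigma$. The only exception is one interval of mean zero, when $\beta>2$, $\iota=1$ and $j=j_0-1$. In the second case, this follows because $u^0$ is odd and $u^0(y)\ge\sigma$ for $y\ge h$.

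(C4) Let $j\ge j_1$. If $\beta\le2$, then $E_j$ has length at most $Cv$. If $\beta>2$, then $|u^0-u^1|\le Ch$, and $\operatorname{sgn}(y)u^\iota\ge h^{1/4}$ on $E_j$ outside level-$j$ intervals of total length at most $N^{-c}$. The last assertion holds because $y\chi(y)$ vanishes to finite order at $0$ and, from inside, at $\pm2^{-6}$.

For $j\ge j_1$ define
$$a_{ij}=\int_{|y|\le1/32}\big[F_{ij}(\bar u_j^0)-F_{ij}(\bar u_j^1)\big].$$
By (C1), $a_{ij}=0$ for $j\ge j_0$. For $j<j_0$, (C3) gives $\int(|\bar u^0_j|-|\bar u^1_j|)=\Delta$. Lemma 8(b), (C3) and (C4) then yield
$$\big|a_{ij}-\Delta\mathbb 1\{i=1\}\big|\le C\sigma_j\sum_\iota\int_{E_j}e^{-cn_j(\bar u_j^\iota)^2}\le Cv\sigma\exp\big(-c\gamma^{2(j_0-j)}\big).$$
Lemma 9 applies with $\Lambda=Cv$. Let $\mu=\mu_1-\mu_0$ be the Jordan decomposition of the resulting measure.

**The teeth, $1/32\le\pm y\le1/16$.** Put $\ell=\gamma^{-2W}$ and $\lambda^\pm=\Delta^\pm/\Delta$. On each side, $\pm g^\iota$ equals $\sigma$ except on a row of consecutive teeth starting at $|y|=3/64$, one for each atom $t$ of $\mu$. A tooth consists of:

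- a ramp of length $\ell$ from $\sigma$ to $t$;
- a flat part at height $t$, of length $\ell+\lambda^\pm\mu_\iota(\{t\})$;
- a ramp of length $\ell$ back to $\sigma$, followed by a flat gap of length $\ell$.

All ramps are rescalings of one $C^\infty$ monotone transition that is constant near its ends. Since $\mu(1)=0$, the two rows occupy the same set $\mathcal T$ for $\iota=0$ and $\iota=1$. Since $\ell\gamma^W\log N\to0$, Lemma 9 gives
$$\int_{\mathcal T}\Big(\frac{|g^\iota|}\sigma+\frac\sigma{|g^\iota|}\Big)\le Cv.\tag{3}$$
In particular, $\mathcal T$ has length at most $Cv$, so the teeth fit when $v$ is small.

**Completion.** On $1/16\le|y|\le1/8$, let both functions pass smoothly and identically from $\pm\sigma$ to $0$. Set $g^\iota=0$ for $x_1\in[1/4,1/2]$, and $g^\iota(x_1+1/2)=-g^\iota(x_1)$.

The core has Hölder norm bounded by a fixed multiple of $c_0$, and by (2) the remaining pieces have norm $o(1)$. Hence $g^\iota$ defines a law $P_\iota\in\mathcal P(\beta,H)$, with $\int g^\iota=0$. By (C1) and $\mu(t)=\Delta$,
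$$\xi(P_1)-\xi(P_0)=2\Delta\asymp v\,r_N.\tag{4}$$
By the choice of $\lambda^\pm$,
$$\int_Ig^0=\int_Ig^1\quad\text{for every cube }I\text{ of level }4.\tag{5}$$

Finally, we claim that for $j_1\le j\le J$ and $i=1,2,3$,
$$\int_{|y|\le1/16}\big[F_{ij}(\bar g_j^1)-F_{ij}(\bar g_j^0)\big]=O(1/N).\tag{6}$$
The core contributes $-a_{ij}$. For one row of teeth, extend $|g^\iota|$ by the constant $\sigma$, put $\eta=2^{-j}$, and let
$$G^\iota(y)=F_{ij}\Big(\eta^{-1}\int_y^{y+\eta}|g^\iota|\Big)-F_{ij}(\sigma).$$
The row contributes $\eta\sum_k(G^1-G^0)(k\eta)$.

Each $G^\iota$ is smooth and compactly supported. Since $|g^\iota|/\sigma_j\le C\gamma^{3W}$, Lemma 8(b) and the chain rule bound its $q$th derivative by $C_q\gamma^{5Wq}$. By the Euler–Maclaurin formula, the Riemann sum differs from the integral by at most $C_q(\eta\gamma^{5W})^q$. By (2), this is $O(1/N)$ for a large fixed $q$.

All flat parts are longer than $\eta$, so $\int(G^1-G^0)=\lambda^\pm\mu(F_{ij})$ exactly. Adding the two rows and using Lemma 9 proves (6).

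### 5.4. Coupling the samples

By (5), one observation from $P_0$ and one from $P_1$ can be maximally coupled so that they always have the same label and lie in the same level-4 cube. Take independent copies of this pair. Let $D_j=V_j^1-V_j^0$ be the difference between the statistics of the two samples. Then $D_j=0$ for $j\le4$.

In the next two lemmas we use the *Poisson model*: the number of pairs is Poisson with mean $N$, and $\tau$ in the definition of $V_j$ is a fixed number with $|\tau|\le2/\sqrt N$. Lemma 8 then applies at every level $j\ge5$.

**Lemma 10.** *In the Poisson model, uniformly in $\tau$, with probability $1-o(1)$ we have $D_j=0$ for all $j<j_1$. For $j_1\le j\le J$,*
$$\mathbb E|D_j|_j\le C\sqrt N\,\big(v\gamma^{-|j-j_0|}+N^{-c}\big)^{1/2}.$$

**Proof.** Call a cell *active* if it lies in $\{|y|\le1/16\}$ or in the translate of this slab by $1/2$. Only active cells contribute to $D_j$. Give each active cell a sign $\varsigma_I$, equal to $\operatorname{sgn}y$ in the first slab and reversed in the translate.

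For $5\le j<j_1$, (C3) and the construction of the teeth give $\varsigma_I\bar g^\iota_j\ge c\sigma\gamma^{-W}\ge c\sigma_j\gamma^W$. By Lemma 8(a) and a union bound, with probability $1-o(1)$ every $Z_I-\tau M_I$ has sign $\varsigma_I$ in both samples. The level-4 counts agree, so $D_j=0$.

Now let $j\ge j_1$ and $n=n_j$. For an active cell, let $d_I$ be the mean of $|g^0-g^1|$ on $I$, and let $t_I$ be the positive part of $\min_\iota\varsigma_I\bar g_j^\iota$ on $I$. For a sufficiently small $c>0$, define
$$\rho_j=\frac1{K_j}\sum_{I\text{ active}}\min\{e^{-cnt_I^2},\ \sqrt n\,d_I\}.$$

*1) Size of $\rho_j$.* We claim that
$$\rho_j\le Cv\gamma^{-|j-j_0|}+N^{-c}.\tag{7}$$
Consider first the teeth, together with the core if $\beta\le2$. For $j\ge j_0$, use the second entry of the minimum and the bound $\int|g^0-g^1|\le Cv\sigma$ on these pieces. For $j<j_0$, only cells with $d_I>0$ matter, and we use $e^{-cnt_I^2}\le C\sigma_j/t_I$. Jensen's inequality and (3) handle the teeth, while (C3) and (C4) handle the core.

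If $\beta>2$, the core contributes at most $N^{-c}$ by (C4). To see this, use the first entry when $\sigma_j\le h^{1/2}$ and the second otherwise.

*2) Mean.* Work in the coordinates (1), in which a cell contributes $Y\mathbb 1\{Z>\tau M\}$. Up to an event of the type in Lemma 8(c), this indicator equals $\mathbb 1\{Z>0\}$ if $\tau\ge0$, and $\mathbb 1\{Z\ge0\}-\mathbb 1\{M=0\}$ if $\tau<0$. The term involving $M=0$ has the same mean under both laws.

Pair each cell with its translate, on which $\bar g_j^\iota$ is opposite. The two main terms have total mean
$$\big(\sqrt n(1\mp F_2),\ nF_1,\ \mp F_3\big),$$
with the upper signs when $\tau\ge0$. By (6), they contribute $O(1)$ to $\mathbb ED_j$. By Lemma 8(c), the remaining terms contribute at most $C|\tau|nK_j\rho_j$. Hence
$$|\mathbb ED_j|_j\le C+C\sqrt N\rho_j.\tag{8}$$

*3) Variance.* Put $\Gamma_I=-Y_I\mathbb 1\{Z_I\le\tau M_I\}$ if $\varsigma_I=1$, and $\Gamma_I=Y_I\mathbb 1\{Z_I>\tau M_I\}$ if $\varsigma_I=-1$. Since the level-4 counts agree, $D_j=\sum_I(\Gamma^1_I-\Gamma_I^0)$ in the coordinates (1). Below, the variance of a vector is the trace of its covariance.

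Lemma 8(a) and Cauchy–Schwarz give
$$\operatorname{Var}\Gamma_I^\iota\le Cne^{-cnt_I^2}.\tag{9}$$
When $\varsigma_I\bar g^\iota_j<0$, this follows by passing to the complementary event and using $\operatorname{Var}Y_I=2n$.

Suppose next that $\sqrt n\,d_I\le1$. Let a superscript $*$ denote quantities computed from the pairs whose two observations coincide. Sample $\iota$ has $R$ further points in $I$, where $R$ is independent of the common points and Poisson with mean $nd_I/2$.

We have $|Y^\iota-Y^*|\le2R$. The indicators in $\Gamma^\iota$ and $\Gamma^*$ can differ only if $R\ge1$ and $|Z^*-\tau M^*|\le2R$. Given $R$ and $M^*$, this event has probability at most $\min\{1,CR/\sqrt{M^*+1}\}$, by the bound on binomial point probabilities. On it, $|Y^*|^2\le C(n+(M^*-n)^2+R^2)$. Since $\mathbb EM^*\ge n/2$ and $|\mathbb EM^*-n|\le\sqrt n$,
$$\mathbb E|\Gamma_I^\iota-\Gamma_I^*|^2\le C\big(\sqrt n\,\mathbb ER+\mathbb ER^2\big)\le Cn\cdot\sqrt n\,d_I.\tag{10}$$

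For fixed $\iota$, the pairs $(\Gamma_I^\iota,\Gamma_I^*)$ are independent across cells. Split the cells according to which entry attains the minimum in $\rho_j$. Apply (9) to the first group and (10) to the second, separately for each $\iota$. This gives $\operatorname{Var}D_j\le CN\rho_j$, which together with (7) and (8) proves the lemma. ∎

### 5.5. Randomizing one level at a time

Both functions vanish on $\{1/4\le x_1\le1/2\}$. In this region choose disjoint slabs $S_j$, $j_1\le j\le J$. Each is a union of cells of level $j_1-1$ and has volume $v_j\ge c(1+|j-j_0|)^{-2}$. This is possible by (2).

In each level-$(j-1)$ cell of $S_j$, fix two cubes $Q,Q'$ of level $j+1$ lying in different cells of level $j$. A *swap* exchanges their contents by translation.

A swap preserves the law of either sample and leaves its labels unchanged. It preserves all cell counts at levels below $j$, and only permutes the cells at levels above $j$. It therefore changes only $V_j$, by a vector $w\in\mathbb Z^3$ that is the same in both samples.

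Perform the swaps independently with probability $1/2$. Let $p_j$ be the conditional probability mass function of the total change in $V_j$, given the samples.

**Lemma 11.** *In the Poisson model, for every $u\in\mathbb Z^3$,*
$$\mathbb E\|p_j-p_j(\cdot-u)\|_1\le C\Big(\frac{|u|_j}{\sqrt{v_jN}}+\frac1N\Big)^{1/2}.$$

**Proof.** Write $n=n_j$. There are $k=v_jK_{j-1}\ge N^c$ swaps in $S_j$, and $kn\asymp v_jN$. Their increments are independent and identically distributed, with $\mathbb E|w|_j^2\le Cn$.

For $\theta\in[-\pi,\pi]^3$, let $\vartheta\in[-\pi,\pi]$ be congruent to $\theta_0+n(\theta_1+\theta_2)/2$ modulo $2\pi$. Put $\|\theta\|^2=\vartheta^2+n(\theta_1^2+\theta_2^2)$. We first show that
$$\mathbb E|1-e^{\mathrm i\theta\cdot w}|^2\ge c\min\{1,\|\theta\|^2\}.\tag{11}$$

Write the two level-$j$ cells as disjoint unions $Q\cup B$ and $Q'\cup B'$, and let $m=\lceil\sqrt n\rceil$. Require each of the eight label counts in $Q,B,Q',B'$ to lie in
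$$\lceil\text{its mean}\rceil+\text{offset}+\{0,\dots,m\}.$$
The offset is $20m$ for the positive labels in $Q$ and in $B$, $10m$ for the negative labels in $B'$, and zero otherwise. Each allowed value has Poisson probability at least $c/m$.

On this event, $Z-\tau M$ is negative on $Q'\cup B'$ and positive on $Q\cup B$, $Q'\cup B$ and $Q\cup B'$. Hence $w=(1,U^+_{Q'\cup B'},U^-_{Q'\cup B'})$. Conditioning on the six counts outside $B'$, we see that the law of $w$ dominates a constant multiple of a mixture of uniform laws. Each is supported on a square of $(m+1)^2$ points with $w_0=1$ and $|w_1-n/2|+|w_2-n/2|\le C\sqrt n$.

On such a square, the Dirichlet kernel bound shows that the average of $|1-e^{\mathrm i\theta\cdot w}|^2$ is at least $c\min\{1,n(\theta_1^2+\theta_2^2)\}$. This gives (11) unless $|\vartheta|$ exceeds a large multiple of $\sqrt n(|\theta_1|+|\theta_2|)$. In that case the phase is within $|\vartheta|/2$ of $\vartheta$ modulo $2\pi$, and (11) follows again.

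The Fourier transform of $p_j$ satisfies $|\widehat p_j(\theta)|^2=\prod\cos^2(\theta\cdot w/2)$. By (11),
$$\mathbb E|\widehat p_j(\theta)|^2\le\exp(-ck\min\{1,\|\theta\|^2\}).$$
Also $|1-e^{\mathrm i\theta\cdot u}|\le C\|\theta\|\,|u|_j/\sqrt n$. Parseval's identity gives
$$\mathbb E\|p_j-p_j(\cdot-u)\|_2^2\le C|u|_j^2\,n^{-2}k^{-5/2}+4e^{-ck}.$$

Let $\delta=|u|_j/\sqrt{kn}+1/N$. We may assume $\delta\le1$. Put $\varrho=2\delta^{-1/4}$. The $|\cdot|_j$-ball of radius $\varrho\sqrt{kn}$ about the mean of $p_j$ contains at most $C\varrho^3k^{3/2}n$ lattice points. Apply Cauchy–Schwarz inside the ball and Chebyshev's inequality outside it. The expected $\ell^1$ distance is at most $C\varrho^{3/2}\delta+C\varrho^{-2}\le C\delta^{1/2}$. ∎

### 5.6. Proof of Theorem 4

Return to exactly $N$ coupled pairs. The two samples have the same $\tau$, and $\mathbb P(|\tau|>2/\sqrt N)\le1/4$.

Apply the random swaps. Given the samples, the total variation distance between the two resulting laws of $(\tau,V_0,\dots,V_J)$ is at most $\min\{1,\Psi\}$, where
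$$\Psi=\mathbb 1\{D_j\ne0\text{ for some }j<j_1\}+\sum_{j=j_1}^J\|p_j-p_j(\cdot-D_j)\|_1 .$$
The quantity $\Psi$ depends only on $\tau$ and on the collection $\mathcal S$ of pairs in $\{x_1<3/4\}$.

The fixed-size sample is the Poisson sample conditioned on having size $N$, an event of probability at least $c/\sqrt N$. Given $\mathcal S$, prescribing the size and the label mean fixes the two label counts in $\{x_1\ge3/4\}$. These are independent Poisson variables with mean $N/8$, so any prescribed values have probability at most $C/N$. Summing over the $O(\sqrt N)$ admissible values of $\tau$ gives
$$\mathbb E\big[\Psi\,\mathbb 1\{|\tau|\le2/\sqrt N\}\big]\le C\sup_{|\tau|\le2/\sqrt N}\mathbb E_{\rm Poisson}\Psi(\mathcal S,\tau).$$

In the Poisson model, $D_j$ and $p_j$ depend on disjoint regions and are independent. By Lemmas 10 and 11 and Jensen's inequality, the right-hand side is at most
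$$C\sum_{j=j_1}^J\Big[(1+|j-j_0|)^2\big(v\gamma^{-|j-j_0|}+N^{-c}\big)\Big]^{1/4}+o(1)\le Cv^{1/4}+o(1).$$
Fix $v$ so small that this is below $1/4$ for large $N$.

The swaps preserve the law of each sample. By convexity of total variation, the two laws of $(\tau,V_0,\dots,V_J)$ are therefore at distance at most $1/2$. Together with (4), this proves the first assertion. The second is Le Cam's two-point argument (Tsybakov, 2009, Chapter 2): the two error probabilities of any test sum to at least $1/2$. ∎

### 5.7. Proofs of the upper bounds

**Proof of Proposition 5.** *1) Approximation.* Let $\eta=2^{-j}$, and let $f$ have bounded $\beta$-Hölder norm. We claim that
$$\sum_{I:\ f\text{ has a zero in }I}\int_I|f|\le C\eta^b.\tag{12}$$
This is immediate for $b\le1$. For $b=1+\alpha>1$, Taylor's formula shows that each point of such a cell satisfies either $|f|\le C\eta^b$ or $|f|\le C\eta|\partial_if|$ for some $i$. By Fubini's theorem, it suffices to bound $\int|f|\mathbb 1\{|f|\le C\eta|f'|\}$ in one dimension. Normalize so that $|f'|\le1$ and the $\alpha$-Hölder constant of $f'$ is at most one.

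Points with $|f'|\le2\eta^\alpha$ contribute $O(\eta^b)$. For dyadic $\lambda\in[\eta^\alpha,1]$, cut $[0,1]$ into equal intervals of length comparable to, and at most, $(\lambda/2)^{1/\alpha}$. On an interval meeting $\{\lambda<|f'|\le2\lambda\}$ we have $\lambda/2\le|f'|\le3\lambda$. There $f$ is monotone, and the contribution is at most $C\eta^2\lambda$.

The number of these intervals is at most $Cm_\lambda\lambda^{-1/\alpha}$, where $m_\lambda$ is the length of $\{\lambda/2\le|f'|\le3\lambda\}$. Since $\sum_\lambda m_\lambda\le C$ and $\lambda^{1-1/\alpha}\le\eta^{\alpha-1}$, (12) follows.

Let $f_l(x)=\mathbb P(L=l\mid X=x)-\mathbb P(L=l)$. For the 1-norm, the term $|f_l|$ loses nothing under averaging on a cell where $f_l$ has no zero.

For the Kuiper measure, let $l'$ maximize the $\mathbb P_X$-mean of $f_l$ on the cell. Then $\max_lf_l-f_{l'}\le\sum_l(f_l-f_{l'})_+$, and each term vanishes unless $f_l-f_{l'}$ has a zero in the cell. The minimum is treated in the same way. In both cases, Jensen's inequality, (12) and the density bound give
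$$0\le\xi-\xi_j\le C2^{-jb}.\tag{13}$$

*2) Selection.* Let $e_j$ be the $\ell^1$ error of the empirical joint distribution of cell and label, and let $q_j=\sqrt{n_LK_j/N}$. Both separations are seminorms dominated by the $\ell^1$ norm, so $|\widehat\xi_j-\xi_j|\le3e_j$.

We have $\mathbb Ee_j\le q_j$ and, by bounded differences, $\operatorname{Var}e_j\le1/N$. Thus $\Theta=3\max_j(e_j-2q_j)_+$ satisfies $\mathbb E\Theta\le\sum_j3/(4Nq_j)\le C/\sqrt N$. For every $j$,
$$\xi_j-18q_j-\Theta\le\widehat\xi_{\widehat\jmath}-12q_{\widehat\jmath}\le\xi-6q_{\widehat\jmath}+\Theta .$$
These inequalities bound $6q_{\widehat\jmath}$ by $\xi-\xi_j+18q_j+2\Theta$, and hence
$$|\widehat\xi_{\widehat\jmath}-\xi|\le\xi-\xi_j+18q_j+3\Theta.$$
Take $2^j\asymp N^{1/(2b+s)}$ and use (13). ∎

**Proof of Corollary 6.** The first assertion combines Theorem 4 and Proposition 5. The unrestricted bounds follow from known estimators.

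First, estimate by sample means the coefficients of $g$ in an orthonormal basis of piecewise polynomials of degree below $\beta$ at level $j$. Then $\mathbb E\|\widehat g-g\|_2^2\le C(2^{-2j\beta}+K_j/N)$. Since $\xi$ is 2-Lipschitz in $g\in L_1$, the plug-in estimator attains the classical rate $N^{-\beta/(2\beta+s)}$ of Stone (1982).

Second, Jiao et al. (2018) show the following. From $n$ draws from each of two unknown distributions on $K$ points, their $\ell^1$ distance can be estimated with mean squared error $O(K/(n\log n))$, provided that $n\gtrsim K/\log K$ and $\log n\lesssim\log K$.

Here $\xi_j=2\pi(1-\pi)\|P_+-P_-\|_1$, where $\pi=\mathbb P(L=1)\in[1/4,3/4]$ and $P_\pm$ are the class-conditional cell distributions. Each class has at least $N/8$ observations except with exponentially small probability, and $\pi$ is estimable at rate $N^{-1/2}$. Use (13) with $2^j\asymp(N\log N)^{1/(2b+s)}$. ∎

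**Proof of Proposition 7.** For the 2-norm,
$$2\widehat\xi_j=\frac1N\sum_I\frac{Z_I^2}{M_I}-\tau^2,\qquad 2\xi_j=\int\bar g_j^{\,2}-\Big(\int g\Big)^2.$$
If $t$ is the mean of $g$ on a nonempty cell, then $Z^2/M=2tZ-t^2M+(Z-tM)^2/M$. The last term is nonnegative and has conditional mean at most one. Summed over cells and divided by $N$, the first two form an average of bounded independent variables with mean $\int\bar g_j^{\,2}$. Hence
$$\mathbb E|\widehat\xi_j-\xi_j|\le C(N^{-1/2}+K_j/N).$$

Since $g\in C^s$, a Taylor expansion of the cell means followed by the Euler–Maclaurin formula gives
$$\xi_j=\xi+\sum_{m=1}^{s-1}c_m(g)2^{-jm}+O(2^{-js}),$$
uniformly over the class. Solve the Vandermonde system $\sum_{k=0}^{s-1}\alpha_k2^{-km}=\mathbb 1\{m=0\}$ for $0\le m<s$. With $K_j\asymp\sqrt N$, the estimator $\sum_k\alpha_k\widehat\xi_{j+k}$ has expected absolute error $O(N^{-1/2})$. ∎
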